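# Matroid intersection interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of removing elements, within a strict budget, so as to minimize the maximum weight of a set that is independent in several matroids. This generalizes matching interdiction. We show that the problem reduces to the interdiction of the individual matroids, and we determine the loss in this reduction. Suppose that each weighted matroid comes with an α-approximation oracle for its own interdiction problem. For two matroids and any fixed ε > 0, we obtain the ratio (2+ε)α + O_ε(1), and no algorithm with polynomially many queries achieves a ratio below 2α − 2√α − 1. If every element lies in at most k matroids, we obtain the ratio O(kα). In the oracle model this is optimal up to a constant factor for all α ≥ 2. As a consequence, matching interdiction in hypergraphs with edges of size at most k has a (4k+1+ε)-approximation. For large k it has no k/37-approximation unless NP ⊆ BPP.

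*Keywords:* Interdiction, Matroid intersection, Hypergraph matching, Approximation algorithm, Oracle complexity

## 1. Introduction

Let $E$ be a finite set with positive integer weights $w$, and let $M_1,\dots,M_m$ be matroids on subsets $E_1,\dots,E_m$ that cover $E$. A set $I\subseteq E$ is *feasible* if $I\cap E_i$ is independent in $M_i$ for all $i$. If every element lies in at most $k$ of the sets $E_i$, this system is a *$k$-matchoid*. Examples are the common independent sets of $k$ matroids and the matchings of a hypergraph with edges of size at most $k$.

For $F\subseteq E$, let $\nu(F)$ be the maximum weight of a feasible subset of $F$. Given costs $c:E\to\mathbb Z_+$ and a budget $B\in\mathbb Z_+$, the *interdiction problem* asks for a set $R$ attaining

$$\nu_B=\min\{\nu(E\setminus R)\mid R\subseteq E,\ c(R)\le B\}.$$

Equivalently, we have to *retain* a set $F$ with $c(F)\ge P:=c(E)-B$. A $\rho$-approximation retains such a set with $\nu(F)\le\rho\,\nu_B$. In particular, it never exceeds the budget.

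Zenklusen [14] introduced this problem for matchings in graphs and gave a constant-factor approximation for unit weights. Dinitz and Gupta [4] extended this to arbitrary weights and studied sparse packing programs. Pan and Schild [11] treated planar graphs. For matroids, Joret and Vetta [8] showed that interdicting one transversal matroid is already tied to the densest $k$-subgraph problem. They also showed that interdicting the intersection of two partition matroids is NP-hard. Chestnut and Zenklusen [2] obtained pseudoapproximations, which may exceed the budget, for one weighted matroid and for unweighted matroid intersection.

Matching interdiction is an intersection of constraints that are trivial to interdict one at a time, and it has a constant-factor approximation. We ask whether this is a general phenomenon: can an intersection be interdicted about as well as its parts, and what is the loss?

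Let $r_i$ be the rank function of $M_i$. The maximum weight of an $M_i$-independent subset of $S\subseteq E_i$ is

$$h_i(S)=\int_0^\infty r_i(\{e\in S\mid w(e)\ge t\})\,dt. \tag{1}$$

For a rational $\alpha\ge1$, an *$\alpha$-oracle* receives an index $i$, costs on $E_i$ and a budget. It returns an $\alpha$-approximate solution to the interdiction problem of $M_i$ alone, with the given weights $w$. The matroids themselves are accessed by independence oracles. Our results are as follows.

- For two matroids, the best ratio achievable from an $\alpha$-oracle is $(2+o(1))\alpha$ as $\alpha\to\infty$ (Theorems 1 and 5).
- For $k$-matchoids it is $\Theta(k\alpha)$ whenever $k,\alpha\ge2$. If $k$ is fixed and $k-1$ is a prime power, it lies between $(k-1-o(1))\alpha$ and $(k+1+o(1))\alpha$ (Theorems 1 and 3).
- For matchings in hypergraphs with edges of size at most $k$, the best polynomial-time ratio is $\Theta(k)$ unless $NP\subseteq BPP$ (Theorem 2 and Corollary 1).

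The algorithms separate elements with large and small fractional values, as Inamdar and Varadarajan [7] do for partial set cover. We combine this with the round-or-cut method [1]. The sharp result for two matroids rests on a new structural fact: at a price arbitrarily close to $2\nu(F)$, one can cover strictly more than the total cost of $F$, counted with multiplicity. The oracle lower bounds use hidden random sets in the manner of Svitkina and Fleischer [13].

Section 2 contains the lower bounds. Section 3 develops the reduction for matchoids, and Section 4 sharpens it for two matroids.

## 2. Complexity

### 2.1. Lower bounds in the oracle model

We call a ratio $\rho$ *unattainable* if no randomized algorithm achieves it with probability at least $1/2$ using polynomially many queries to the independence oracles and the $\alpha$-oracle.

A *pattern* is a weighted finite set $Q$ together with $k$ partitions of $Q$. Its value $\nu(Q)$ is the maximum weight of a set that meets each class at most once. The pattern is *$\alpha$-light* if

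$$w(\{e\in A\mid w(e)\le t\})\le\alpha t$$

for every class $A$ and all $t\ge0$.

**Lemma 1.** *If $Q$ is an $\alpha$-light pattern, then every ratio below $w(Q)/\nu(Q)$ is unattainable for intersections of $k$ matroids.*

**Proof.** For a large integer $\ell$, put

$$s=\ell^2,\qquad g=\ell|Q|,\qquad P=s\,w(Q),\qquad n=2Ps.$$

Let $E=Q\times[n]$ with the weights inherited from $Q$. Let $c=w$ and $B=c(E)-P$. Choose a uniformly random set $J\subseteq[n]$ of size $s$.

Let $\Pi_i$ be the partition matroid, with capacities one, that uses the $i$th partition on each copy $Q\times\{j\}$ with $j\in J$, and singleton classes elsewhere. A set is independent in $M_i$ if it has at most $P$ elements and becomes independent in $\Pi_i$ after deleting at most $g$ of them. Thus $M_i$ is a truncation of the union of $\Pi_i$ with a uniform matroid, and hence a matroid.

Retaining $Q\times J$ respects the budget. Any feasible subset of $Q\times J$ becomes independent in all $\Pi_i$ after at most $kg$ deletions. Therefore

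$$\nu_B\le s\,\nu(Q)+kg\max_e w(e)=(1+o(1))\,s\,\nu(Q). \tag{2}$$

Let $h$ be the function (1) for the uniform matroid of rank $P$ on $E$. Clearly $h_i\le h$. For $S\subseteq E$, let $S'$ consist of its $\min\{|S|,P\}$ heaviest elements. Take a heaviest element of $S'$ from each class of $\Pi_i$ that meets $S'$. The resulting set is independent in $M_i$, and by lightness its weight is at least $w(S')/\alpha$. Hence $h\le\alpha h_i$. An oracle that returns optimal solutions for $h$ is therefore an $\alpha$-oracle, and its answers do not depend on $J$.

Now fix a set with at most $P$ elements. If it is dependent in some $M_i$, then it meets more than $\ell$ of the copies indexed by $J$. This has probability at most

$$\binom P\ell (s/n)^\ell\le2^{-\ell}.$$

Fix the random bits of an algorithm and run it with every $M_i$ replaced by the uniform matroid. If its retained set $F$ respects the budget, then $F$ has a subset $F'$ with $w(F')\ge P$ and $|F'|\le P$. Since $|E|=O(\ell^4)$, a union bound shows that with probability $1-o(1)$ over $J$, the run on the true matroids is identical and $F'$ is feasible. In that case $\nu(F)\ge s\,w(Q)$. Comparing with (2) proves the lemma. ∎

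**Theorem 1.** *For intersections of $k$ matroids with an $\alpha$-oracle, every ratio below the following values is unattainable:*

1. $2\alpha-2\sqrt\alpha-1$, *if $k=2$ and $\alpha>1$;*
2. $k\lfloor\alpha/2\rfloor$, *if $k,\alpha\ge2$;*
3. $p^2\lfloor\alpha/p\rfloor$, *if $p\le\min\{k-1,\alpha\}$ is a prime power.*

**Proof.** (1) Put $d=\lceil\sqrt\alpha\rceil-1$. Take vertices $u_1,\dots,u_d$ and $v_1,\dots,v_d$. Join $u_i$ to $v_j$ by $\lfloor\alpha/(i+j)\rfloor$ parallel edges of weight $i+j$. Attach $\lfloor\alpha\rfloor$ pendant edges of weight $i$ to each of $u_i$ and $v_i$. Let $Q$ be the edge set of this bipartite graph, with the two partitions given by the endpoints on either side.

For $t\ge i$, the edges of weight at most $t$ at $u_i$ have total weight at most $\alpha i+\alpha(t-i)$. For $t<i$ there are none. The same holds at $v_i$, so $Q$ is $\alpha$-light.

Assigning the value $i$ to $u_i$ and $v_i$ covers the weight of every edge, so $\nu(Q)\le d(d+1)$. Moreover,

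$$w(Q)\ge\alpha d^2-d^2(d+1)+(\alpha-1)d(d+1).$$

It follows that

$$\frac{w(Q)}{\nu(Q)}\ge2\alpha-\frac{\alpha}{d+1}-(d+1)\ge2\alpha-2\sqrt\alpha-1.$$

(2) Decompose the complete graph on $2\lceil k/2\rceil$ points into at most $k$ perfect matchings, and regard each matching as a partition of the points. Repeat a partition if fewer than $k$ arise. Replace each point by $\lfloor\alpha/2\rfloor$ elements of weight one. Every class has at most $\alpha$ elements, and any two elements share a class. Thus the pattern is $\alpha$-light and $\nu(Q)=1$.

(3) Argue as in (2), using the $p^2$ points and $p+1$ parallel classes of the affine plane of order $p$. Replace each point by $\lfloor\alpha/p\rfloor$ elements. ∎

In (2) and (3) all classes have size at most $\alpha$. These two bounds therefore persist if the oracle accepts arbitrary weights. The proof of (1) does use that the oracle works with the given weights.

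### 2.2. Hypergraph matchings

Hardness of computing $\nu$ does not immediately transfer to interdiction, because an interdiction algorithm need not evaluate its own output. However, such an algorithm can be used to compare two instances.

**Lemma 2.** *Suppose that $k$-dimensional matching interdiction has a deterministic polynomial-time $\rho$-approximation. Given two nonempty weighted instances with edge sets $Z_0,Z_1$, one can select in polynomial time an index $b$ with*

$$\nu(Z_b)\le3\rho\min\{\nu(Z_0),\nu(Z_1)\}.$$

**Proof.** Let $\mu$ denote the minimum. Consider the disjoint union of the two instances, and let $n$ be its number of edges. Start with $y(e)=1$ for every edge.

In each round, give $e\in Z_b$ the cost $y(e)/y(Z_b)$, set the budget to one, and scale to integers. Retaining either instance alone respects the budget. The approximation therefore retains a set $F$ with $\nu(F)\le\rho\mu$. For some $b$ we have $y(F\cap Z_b)\ge y(Z_b)/2$. Assign the round to this $b$ and halve $y$ on $F\cap Z_b$.

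Stop when some $b$ has been assigned $N=\lceil13\log_2n\rceil$ rounds. If an edge of $Z_b$ was retained in $j$ of them, then $2^{-j}\le n(3/4)^N$, which gives $j\ge N/3$. Intersect a maximum weight matching of $Z_b$ with the $N$ retained sets and sum the weights. This yields $(N/3)\,\nu(Z_b)\le N\rho\mu$. ∎

**Theorem 2.** *For all sufficiently large $k$, the $k$-dimensional matching interdiction problem has no deterministic polynomial-time $k/37$-approximation, unless $NP\subseteq BPP$.*

**Proof.** Lee, Svensson and Thiery [10] prove hardness $k/(12+\varepsilon)$ for $k$-dimensional matching, for every $\varepsilon>0$ and all large $k$, by a randomized gap reduction. After scaling the weights, we thus have a randomized polynomial-time map from formulas to instances with the following property. With probability at least a constant greater than $1/2$, a satisfiable formula gives $\nu\ge k/12.1$ and an unsatisfiable formula gives $\nu\le1$.

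Suppose that a $k/37$-approximation exists. Since $3k/37<k/12.1$, Lemma 2 always selects an instance of the second kind when it is compared with one of the first kind.

We finish with Selman's self-reduction argument [12]. Let $\varphi_0,\varphi_1$ arise from a formula $\varphi$ by fixing one variable. Generate $N=O(\log|\varphi|)$ independent instances from each, and compare every instance from $\varphi_0$ once with every instance from $\varphi_1$. Call $b$ *low* if one can choose more than half of each sample so that all comparisons between the chosen instances select the one from $\varphi_b$. This can be tested by enumeration in polynomial time.

At most one index is low, because any two majorities intersect. If exactly one of the formulas is satisfiable, then the index of the other is low with probability $1-2^{-\Omega(N)}$. Continue with a formula whose index is not low. After all variables are fixed, we have a satisfying assignment with high probability whenever one exists. ∎

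## 3. Approximation algorithms for matchoids

Elements that are loops in some $M_i$ can be retained for free, so we assume that there are none. We also assume $P>0$. The function $\nu$ is monotone and subadditive, and $\nu(S)\le h_i(S)$ for $S\subseteq E_i$.

Let $\gamma$ be a ratio within which a maximum weight feasible subset of any given set can be found in polynomial time. The next lemma is the usual analysis of the greedy algorithm; compare [9].

**Lemma 3.** *Every $F\subseteq E$ is a union of sets $F_i\subseteq E_i$ with $h_i(F_i)\le\nu(F)$ for each $i$ and $\sum_ih_i(F_i)\le k\,\nu(F)$. Moreover, one may take $\gamma=k$.*

**Proof.** Let $I$ be the greedy solution in $F$. Put $e\in F\cap E_i$ into $F_i$ if it is spanned in $M_i$ by the elements of $I\cap E_i$ of weight at least $w(e)$. By the greedy rule, these sets cover $F$. By (1), $h_i(F_i)\le w(I\cap E_i)\le\nu(F)$. Consequently

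$$\nu(F)\le\sum_ih_i(F_i)\le k\,w(I)\le k\,\nu(F).\qquad∎$$

**Lemma 4.** *Given $U\subseteq E_i$, a number $t\ge0$ and an $\alpha$-oracle, one can find in polynomial time a set $S\subseteq U$ with $h_i(S)\le\alpha t$ and*

$$c(S)\ge\max\{c(S')\mid S'\subseteq U,\ h_i(S')\le t\}.$$

**Proof.** Set the costs outside $U$ to zero. For an integer $p$, ask the oracle to retain cost at least $p$, and intersect its retained set with $U$. Call $p$ successful if the result has $h_i$-value at most $\alpha t$. Regard $0$ as successful, with the empty set, and $c(U)+1$ as unsuccessful.

Bisection finds a successful $p$ such that $p+1$ is unsuccessful. The failure at $p+1$ shows that the maximum in the statement is at most $p$. ∎

### 3.1. Reduction to small fractional values

Calling the oracles one after another is not enough, because their answers may overlap. We control the overlap by a fractional solution with small entries.

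A *$(\tau,\rho)$-completion procedure* receives a set $U\subseteq E$, positive integers $D$ and $T$, and a rational vector $x\in[0,\tau)^U$ with $\sum_{e\in U}c(e)x_e\ge D$. In polynomial time it returns one of the following:

- **(a)** a set $Y\subseteq U$ with $c(Y)\ge D$ and $\nu(Y)\le\rho T$;
- **(b)** a set $U'\subseteq U$ such that $c(F\cap U')<\sum_{e\in U'}c(e)x_e$ for every $F\subseteq E$ with $\nu(F)\le T$.

**Lemma 5.** *A $(\tau,\rho)$-completion procedure yields a polynomial-time $(\rho+\gamma/\tau)$-approximation.*

**Proof.** For a positive integer $T$, let $\mathcal P_T$ be the convex hull of the incidence vectors of all sets $F$ with $c(F)\ge P$ and $\nu(F)\le T$. Given a rational point $x$, we will either separate it from $\mathcal P_T$ or find a solution of value at most $(\rho+\gamma/\tau)T$.

We may assume that $x\in[0,1]^E$ and $\sum_ec(e)x_e\ge P$. Let $H=\{e\mid x_e\ge\tau\}$, and find a feasible set $I\subseteq H$ with $w(I)\ge\nu(H)/\gamma$. If $w(I)>T/\tau$, then $x$ violates the valid inequality

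$$\sum_{e\in I}w(e)x_e\le T.$$

Otherwise $\nu(H)\le\gamma T/\tau$. If $c(H)\ge P$, we retain $H$. If not, we call the procedure with $U=E\setminus H$ and $D=P-c(H)$. In case (a) we retain $H\cup Y$. In case (b), put $\mu=\sum_{e\in U'}c(e)x_e$. Then the inequality

$$\sum_{e\in U'}c(e)x'_e\le\lceil\mu\rceil-1$$

holds for all $x'\in\mathcal P_T$ and is violated by $x$.

Given a separation oracle, the ellipsoid method finds a point of a $0/1$ polytope or proves it empty in polynomial time [6]. We run it with the routine above and stop as soon as a solution appears. If the method outputs a point of $\mathcal P_T$, then the routine produces a solution from that point, since it cannot be separated. Thus the run succeeds for every $T\ge\nu_B$.

Regard $T=0$ as unsuccessful. Bisection on $\{0,\dots,w(E)\}$ finds a successful $T$ such that $T-1$ is unsuccessful. This $T$ is at most $\nu_B$. ∎

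**Lemma 6.** *Suppose that for all $U'\subseteq E$ and $T\ge1$ one can compute in polynomial time a set $S\subseteq U'$ and a price $\pi>0$ such that $\nu(S)\le\pi\le aT$ and*

$$c(F\cap U')\le bT\,c(S)/\pi\qquad\text{whenever }\nu(F)\le T. \tag{3}$$

*Then there is a $(\tau,\ a+b/(1-\tau))$-completion procedure for every rational $\tau\in(0,1)$.*

**Proof.** Start with $Y=\emptyset$. While $c(Y)<D$, put $U'=U\setminus Y$ and compute $S$ and $\pi$. We have

$$\mu:=\sum_{e\in U'}c(e)x_e\ge D-\tau c(Y)\ge(1-\tau)D.$$

If $bT\,c(S)/\pi<\mu$, then (3) allows us to return $U'$ as outcome (b). Otherwise we add $S$ to $Y$. In this case $c(S)>0$ and

$$\pi\le\frac{bT\,c(S)}{(1-\tau)D}.$$

There are at most $|E|$ iterations. The sets added before the last one have total cost less than $D$, so their prices sum to at most $bT/(1-\tau)$. The last price is at most $aT$. Subadditivity gives outcome (a). ∎

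### 3.2. The general reduction

**Theorem 3.** *For every fixed $\varepsilon>0$, interdiction of a $k$-matchoid with an $\alpha$-oracle has a deterministic polynomial-time approximation with ratio*

$$(1+\varepsilon)\Bigl(\alpha+\bigl(\sqrt{k\alpha}+\sqrt\gamma\bigr)^2\Bigr).$$

*With $\gamma=k$ this is $(1+\varepsilon)\bigl((k+1)\alpha+2k\sqrt\alpha+k\bigr)$.*

**Proof.** Let $\mathcal T$ consist of $T$ and the powers of $1+\varepsilon$ in $[1,T]$. For every $i$ and $t\in\mathcal T$, apply Lemma 4 to $U'\cap E_i$ and give the result the price $\alpha t$. Choose a candidate $S$ that maximizes $\lambda=c(S)/\pi$.

Let $\nu(F)\le T$, and decompose $F\cap U'$ by Lemma 3. Each nonempty part satisfies $1\le h_i(F_i)\le T$. Rounding this value up to $\mathcal T$ shows that

$$c(F_i)\le\lambda\alpha(1+\varepsilon)h_i(F_i).$$

Summing over $i$ gives (3) with $a=\alpha$ and $b=(1+\varepsilon)k\alpha$. By Lemmas 5 and 6 we obtain the ratio

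$$\alpha+\frac{(1+\varepsilon)k\alpha}{1-\tau}+\frac\gamma\tau.$$

It remains to choose a rational $\tau$ sufficiently close to $\sqrt\gamma/(\sqrt\gamma+\sqrt{k\alpha})$. ∎

A hypergraph gives one matroid of rank one for each vertex. Such a matroid is interdicted optimally by trying all weight thresholds, so $\alpha=1$. Hence the bound of Theorem 2 is tight up to a constant factor.

**Corollary 1.** *For fixed $k$ and $\varepsilon>0$, weighted matching interdiction in hypergraphs with edges of size at most $k$ has a polynomial-time $(4k+1+\varepsilon)$-approximation.*

At the expense of another constant factor, much weaker oracles suffice. They may ignore the weights and retain only a fraction of the required cost.

**Theorem 4.** *Let $\alpha,\beta\ge1$. Suppose that for every $i$, every $U\subseteq E_i$ and every integer $s\ge1$ one can find in polynomial time a set $S\subseteq U$ with $r_i(S)\le\alpha s$ and*

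$$\beta\,c(S)\ge\max\{c(S')\mid S'\subseteq U,\ r_i(S')\le s\}.$$

*Then weighted interdiction of the $k$-matchoid has a polynomial-time $12k\alpha\beta$-approximation.*

**Proof.** Let $W_j=\{e\mid 2^j\le w(e)<2^{j+1}\}$ for $j\ge0$. For all $i$, $j$ and $1\le s\le|E|$ with $2^js\le T$, apply the routine to $U'\cap E_i\cap W_j$. Give the result the price $\alpha2^{j+1}s$, and choose the candidate with the largest ratio $\lambda$ of cost to price.

For a part $F_i$ as in the previous proof, put $s_j=r_i(F_i\cap W_j)$. Then $2^js_j\le h_i(F_i)\le T$. The integrand in (1) is at least $s_j$ on $(2^{j-1},2^j]$, so

$$\sum_j2^{j+1}s_j\le4h_i(F_i).$$

Therefore $c(F_i)\le4\lambda\alpha\beta\,h_i(F_i)$, and (3) holds with $a=2\alpha$ and $b=4k\alpha\beta$. With $\tau=1/2$ and $\gamma=k$, the ratio is $2\alpha+8k\alpha\beta+2k\le12k\alpha\beta$. ∎

**Corollary 2.** *Interdiction of the weighted intersection of $k$ explicitly given laminar matroids has a $12k$-approximation. For $k$ graphic matroids given by graphs with at most $n$ vertices, it has a randomized $O(k\,n^{3-2\sqrt2+\varepsilon})$-approximation for every fixed $\varepsilon>0$.*

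**Proof.** In a laminar matroid, add all singletons to the family with capacity one. The rank of a set is then the least total capacity of members that cover it. Dynamic programming over the laminar tree gives the routine of Theorem 4 with $\alpha=\beta=1$.

For a graphic matroid, merge the parallel edges of $U$ and add their costs. Let $C$ be the largest resulting cost. Discard all edges of cost below $C/n^2$. This loses at most $C/2$, which is at most half of the optimum. Split the remaining edges into $O(\log n)$ classes in which costs differ by a factor of at most two.

A set of rank at most $s$ touches at most $2s$ vertices. The smallest number of vertices spanning $p$ edges can be approximated within $\alpha_0=O(n^{3-2\sqrt2+\varepsilon/2})$ [3]. Run this algorithm for every class and every $p$, and take the costliest result that touches at most $2s\alpha_0$ vertices. This gives $\alpha=2\alpha_0$ and $\beta=O(\log n)$. ∎

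## 4. Intersections of two matroids

Let $M_1$ and $M_2$ be matroids on $E$. Here $\gamma=1$ by weighted matroid intersection [5], and Theorem 3 gives a ratio of about $3\alpha$. Two of these three units pay for the cover of Lemma 3. The third pays for the last set in Lemma 6, which may be needed only to compensate for a tiny overlap.

We remove the third unit by finding a cover with a surplus. We first do this in a model in which the relevant sets of each matroid form a chain.

### 4.1. Covering one type twice

Let $n_1,n_2:(0,\infty)\to\mathbb Z_+$ be nonincreasing and integrable, and set $n_i(0)=\infty$. A *type* is a pair $q=(q_1,q_2)$ of nonnegative reals with $|q|:=q_1+q_2>0$. Put $a_i(q)=n_i(q_i)$. For a finite set $S$ of types, define

$$A_i(S)=\int_0^\infty\max\{a_i(q)\mid q\in S,\ |q|\ge t\}\,dt,$$

where an empty maximum is zero.

**Lemma 7.** *Every nonempty finite set $K$ of types is a union $S_1\cup S_2\cup S_3$ in which some type occurs twice, such that for suitable $i_1,i_2,i_3\in\{1,2\}$,*

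$$\sum_{j=1}^3A_{i_j}(S_j)\le2\int_0^\infty\bigl(n_1(t)+n_2(t)\bigr)\,dt.$$

**Proof.** Consider vectors $y\in\mathbb R_+^K$ satisfying

$$y(\{q\mid a_i(q)\le s\})\le s\qquad(i=1,2;\ s\in\mathbb Z_+). \tag{4}$$

Start from $y=0$ and process the types in order of nonincreasing $|q|$. Increase $y_q$ until a constraint containing $q$ is tight. This happens because at least one of $a_1(q),a_2(q)$ is finite.

For $t>0$, the inequality $q_i\ge t$ implies $a_i(q)\le n_i(t)$. Hence (4) gives

$$\sum_qy_q|q|=\sum_{i=1}^2\int_0^\infty y(\{q\mid q_i\ge t\})\,dt\le\int_0^\infty(n_1+n_2)\,dt. \tag{5}$$

Let $s_i(t)$ be the largest $s$ for which the constraint $(i,s)$ is tight once all types with $|q|\ge t$ have been processed. It exists because the constraint $(i,0)$ is always tight. The function $s_i$ is nonincreasing, left-continuous and bounded by $y(K)$. Define

$$u_i(q)=\max\{t\in(0,|q|]\mid a_i(q)\le s_i(t)\},$$

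with $u_i(q)=0$ if there is no such $t$. The stopping rule gives $\max\{u_1(q),u_2(q)\}=|q|$. Thus the sets

$$S_i=\{q\mid u_i(q)=|q|\}\qquad(i=1,2)$$

cover $K$, and the integrand of $A_i(S_i)$ is at most $s_i(t)$. We take $i_1=1$ and $i_2=i_3=2$.

Tightness of the constraint $(i,s_i(t))$ means that $s_i(t)=y(\{q\mid u_i(q)\ge t\})$. Put

$$\Delta=\min_{q\in K}\bigl(|q|-\min\{u_1(q),u_2(q)\}\bigr).$$

Integration yields

$$\int_0^\infty(s_1+s_2)\,dt=\sum_qy_q\bigl(u_1(q)+u_2(q)\bigr)\le2\sum_qy_q|q|-\Delta\,y(K). \tag{6}$$

We spend the saving $\Delta\,y(K)$ on covering a type twice. Let $q^*$ attain $\Delta$. By symmetry, assume that $u_2(q^*)=|q^*|$ and $u_1(q^*)=|q^*|-\Delta$. In particular, $q^*\in S_2$.

*Case 1: $u_1(q^*)>0$.* Then $a_1(q^*)\le s_1(u_1(q^*))\le y(K)$. Add $q^*$ to $S_1$ and let $S_3=\emptyset$. The integrand of $A_1(S_1)$ is still at most $s_1(t)$, except on the interval $(u_1(q^*),|q^*|]$. This interval has length $\Delta$, and the integrand is at most $y(K)$ on it.

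*Case 2: $u_1(q^*)=0$.* Then $\Delta=|q^*|$. Let $S_3=\{q^*\}$. We have $A_2(S_3)=|q^*|\,a_2(q^*)\le\Delta\,y(K)$.

In both cases the claim follows from (5) and (6). ∎

### 4.2. Covers with a surplus

**Lemma 8.** *For every $\varepsilon\in(0,1]$ there is a $\delta>0$, depending only on $\varepsilon$, with the following property. For every $F\subseteq E$ there are sets $F_1,F_2,F_3\subseteq F$ and indices $i_1,i_2,i_3\in\{1,2\}$ such that*

$$\sum_{j=1}^3h_{i_j}(F_j)\le(2+\varepsilon)\,\nu(F)\qquad\text{and}\qquad\sum_{j=1}^3c(F_j)\ge(1+\delta)\,c(F).$$

**Proof.** The case $c(F)=0$ is trivial, so we normalize to $c(F)=1$. Write $\nu=\nu(F)$. The value of $\delta$ is fixed below.

If some $S\subseteq F$ has $c(S)\ge\delta$ and $h_i(S)\le\varepsilon\nu$ for some $i$, then we add $S$ to the cover of Lemma 3 and are done. We may therefore assume, for all $S\subseteq F$ and both $i$, that

$$h_i(S)\le\varepsilon\nu\quad\Longrightarrow\quad c(S)<\delta. \tag{7}$$

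*Defining the types.* The weight splitting theorem [5] gives $z_1,z_2:F\to\mathbb R_+$ with $z_1+z_2=w$ such that the maximum $z_1$-weight of an $M_1$-independent subset of $F$ and the maximum $z_2$-weight of an $M_2$-independent subset of $F$ sum to $\nu$. With $n_i(t)=r_i(\{e\in F\mid z_i(e)\ge t\})$ for $t>0$, this reads

$$\int_0^\infty(n_1+n_2)\,dt=\nu.$$

Put $\eta=\varepsilon/5$ and $\kappa=(1+\eta)/(1-\eta)$, so that $2\kappa\le2+\varepsilon$. Assign a type $q$ to each $e\in F$ as follows. If $z_i(e)<\eta\,w(e)$, let $q_i=0$. Otherwise let $q_i$ be the largest integer power of $1+\eta$ that is at most $z_i(e)$. At most one coordinate is zero, and $w(e)\le\kappa|q|$.

For a set $S$ of types, let $F[S]$ be the set of elements whose type is in $S$. Since the sets $\{e\mid z_i(e)\ge t\}$ are nested, (1) gives

$$h_i(F[S])\le\kappa A_i(S). \tag{8}$$

*Almost all cost lies in few types.* For each occurring type $q$, choose an index $i$ with $q_i=\max\{q_1,q_2\}$ and put $g_q=h_i(F[\{q\}])$. By (8), $g_q\le2\kappa\,q_i\,n_i(q_i)$.

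Given $i$ and $q_i$, the other coordinate is zero or a power of $1+\eta$ in $(\eta q_i/(1+\eta),\,q_i]$. So it has at most $3+\log_{1+\eta}(1/\eta)$ possible values. Monotonicity of $n_i$ also gives

$$\sum_{j\in\mathbb Z}(1+\eta)^j\,n_i\bigl((1+\eta)^j\bigr)\le\frac{1+\eta}{\eta}\int_0^\infty n_i\,dt.$$

Hence $\sum_qg_q\le L\nu$ for a constant $L$ that depends only on $\varepsilon$. Set

$$N=\lceil2L/\varepsilon\rceil+2,\qquad\delta=\frac{2^{-N}}{N+1}.$$

Call a type *large* if $g_q>\varepsilon\nu/2$. The number $d$ of large types is at most $N$. Pack the other types, separately for the two chosen indices, into groups with $\sum g_q\le\varepsilon\nu$. We can arrange that at most one group per index has sum at most $\varepsilon\nu/2$, so there are at most $N$ groups. By (7) and the subadditivity of $h_i$, the elements whose type is not large have total cost at most $N\delta$.

*Selecting the types to cover.* Let $\mu_1\ge\dots\ge\mu_d$ be the total costs of the large types, and put $b_\ell=1-\mu_1-\dots-\mu_\ell$. Then $b_0=1$ and $b_d\le N\delta$.

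We claim that $\mu_\ell\ge b_\ell+\delta$ for some $\ell\ge1$. Otherwise $b_{\ell-1}+\delta\le2(b_\ell+\delta)$ for every $\ell$, and we obtain the contradiction

$$1+\delta\le2^d(N+1)\delta\le1.$$

Fix such an $\ell$. Apply Lemma 7 to the first $\ell$ large types, and let $F_j=F[S_j]$. By (8), $\sum_jh_{i_j}(F_j)\le2\kappa\nu\le(2+\varepsilon)\nu$. Each of the $\ell$ types is covered, and one of them is covered twice. Hence

$$\sum_jc(F_j)\ge1-b_\ell+\mu_\ell\ge1+\delta.\qquad∎$$

### 4.3. The algorithm

**Theorem 5.** *For every $\varepsilon>0$ there is a constant $C(\varepsilon)$, independent of $\alpha$ and of the instance, such that weighted interdiction of the intersection of two matroids with an $\alpha$-oracle has a deterministic polynomial-time approximation with ratio*

$$(2+\varepsilon)\alpha+C(\varepsilon).$$

**Proof.** Let $\varepsilon\le1$ be rational and take $\delta$ from Lemma 8. We give a $(\tau,(2+4\varepsilon)\alpha)$-completion procedure in which $\tau$ depends only on $\varepsilon$. The theorem then follows from Lemma 5 with $\gamma=1$, after rescaling $\varepsilon$.

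A *plan* consists of indices $i_1,i_2,i_3\in\{1,2\}$ and nonnegative integer multiples $t_1,t_2,t_3$ of $\varepsilon T$ with

$$t_1+t_2+t_3\le(2+4\varepsilon)T.$$

The number $G$ of plans depends only on $\varepsilon$. Set $\tau=\delta/((1+\delta)G)$.

For each plan, construct disjoint sets $Y_1,Y_2,Y_3$ in this order. The set $Y_j$ is obtained from Lemma 4 for the matroid $M_{i_j}$, the bound $t_j$ and the set $U\setminus\bigcup_{l<j}Y_l$. The union $Y=Y_1\cup Y_2\cup Y_3$ satisfies $\nu(Y)\le(2+4\varepsilon)\alpha T$. If $c(Y)\ge D$ for some plan, return this $Y$ as outcome (a).

Otherwise let $U'$ consist of the elements of $U$ that were not selected under any plan. The selected elements have total cost less than $GD$, so

$$\sum_{e\in U'}c(e)x_e\ge D-\tau GD=\frac D{1+\delta}. \tag{9}$$

Let $F$ be any set with $\nu(F)\le T$, and apply Lemma 8 to $F\cap U'$. Rounding the three values $h_{i_j}(F_j)$ up to multiples of $\varepsilon T$ gives a plan. Since $F_j\subseteq U'$, all of $F_j$ was available when $Y_j$ was chosen under this plan. Lemma 4 therefore gives $c(Y_j)\ge c(F_j)$. It follows that

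$$D>c(Y)=\sum_jc(Y_j)\ge\sum_jc(F_j)\ge(1+\delta)\,c(F\cap U').$$

Together with (9), this shows that $U'$ is a valid outcome (b). ∎

## 5. Conclusions

The constant-factor approximability of matching interdiction is an instance of a general principle. If each element takes part in at most $k$ matroid constraints, then their intersection can be interdicted within a factor $O(k)$ of the ratio for the individual constraints, without relaxing the budget. In the oracle model this loss is necessary, and for two weighted matroids it tends to exactly two as $\alpha$ grows.

Several questions remain open. For $k\ge3$ our bounds on the coefficient of $\alpha$ do not meet. For two matroids we have not excluded a better coefficient if the oracle may be called with weights other than the given ones. Finally, $C(\varepsilon)$ is exponential in a polynomial of $1/\varepsilon$, and the results are not sharp for small $\alpha$. In particular, they do not determine the best constant for matching interdiction in general graphs.
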